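\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\begin{document}

\title{\bf Affine equivariance versus minimaxity\\ for the mean vector in elliptical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\it Abstract:} We estimate the centre of $N$ elliptical observations in dimension $p$, $N>p\geq2$, under invariant quadratic loss. The scatter matrix is completely unknown and the standardized error law is known. For normal errors the sample mean is both affine equivariant and minimax. We show that these two properties are incompatible in two large classes of non-normal models. First, let the errors be normal scale mixtures with finite variance and one mixing variable per observation. Then an affine equivariant minimax estimator exists if and only if the ratios of the mixing variables are non-random. This holds for every $N$, with arbitrary dependence when $p\geq4$, and under independence and moment conditions when $p=2,3$. Second, let the errors be independent with a common non-normal, positive, $C^2$ elliptical density of order $O(\|x\|^{-p-\eta})$, $\eta>0$. Then no affine equivariant estimator is minimax once $N$ is large enough. In these cases one explicit orthogonally equivariant estimator improves on all affine equivariant estimators by a fixed margin. For $N=p+1$ independent Student observations with $\nu>2$ degrees of freedom, the ratio of the best affine equivariant risk to the minimax risk tends to $\nu/(\nu-2)$ as $p\to\infty$.

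\vspace{9pt}\noindent{\it Key Words and Phrases:} Affine equivariance, Characterization of the normal law, Elliptically contoured distribution, Minimax, Right Haar prior, Scale mixture, Shrinkage estimator.
\end{quotation}

\section{Introduction}

Elliptically contoured distributions are the usual replacement for the multivariate normal law when heavier or lighter tails are needed. Much of the decision theory of the normal mean survives this replacement; see Srivastava and Bilodeau (1989), Fourdrinier et al.\ (2003), Arashi (2012) and Maruyama and Strawderman (2020). Those papers treat errors which are \emph{jointly} elliptical, and hence dependent unless they are normal. Independent sampling from an elliptical population is a different model (Breusch et al., 1997), and it is the standard one in robust multivariate analysis. There, estimators of location are commonly required to be affine equivariant. Examples are the maximum likelihood estimator, M-estimators (Maronna, 1976), S-estimators (Davies, 1987), the deepest point (Donoho and Gasko, 1992), and the generalized Bayes estimator for Jeffreys' prior $|\Sigma|^{-(p+1)/2}$. We ask whether this requirement is compatible with minimaxity.

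Consider the location model
\begin{equation}\label{model}
Y_i=\theta+\Sigma^{1/2}\ep_i,\qquad 1\leq i\leq N,\qquad N>p\geq2,
\end{equation}
where $\theta\in\R^p$ and the positive definite matrix $\Sigma$ are unknown. The law of $\ep=(\ep_1,\dots,\ep_N)$ is known, has a positive density, and is unchanged when all the $\ep_i$ are multiplied by the same orthogonal matrix. The loss is
\[
L(\delta;\theta,\Sigma)=N(\delta-\theta)'\Sigma^{-1}(\delta-\theta).
\]
We write $|A|$ for the determinant of $A$, $A_{[j]}$ for its leading $j\times j$ block, and $\|\cdot\|$ for the Euclidean norm of a vector or matrix. A map of $\R^p$ acts on a sample $y=(y_1,\dots,y_N)$ one point at a time.

An estimator is \emph{affine equivariant} if $\hth(Ay+b)=A\hth(y)+b$ for all nonsingular $A$, all $b$, and all samples not contained in a hyperplane. Such an estimator has constant risk $R(\hth)$. Let $R_A$ be the infimum of these risks, and let $R_*$ be the minimax risk over all estimators.

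We study two classes of errors. The first consists of the normal scale mixtures
\begin{equation}\label{mix}
\ep_i=t_i^{-1/2}Z_i,\qquad E(t_i^{-1})<\infty,
\end{equation}
where the $Z_i$ are independent $\mathcal N_p(0,I)$ vectors, independent of the positive variables $t=(t_1,\dots,t_N)$. The choice $t_1=\dots=t_N$ gives a jointly elliptical sample. Independent $t_i$ give independent Student, Laplace or contaminated normal errors, among others. With \eqref{mix} we shall assume one of the following conditions.
\begin{enumerate}
\item[(a)] $p\lfloor N/3\rfloor\geq N-1$. This is automatic if $p\geq4$, and also if $N=p+1$.
\item[(b)] The $t_i$ are independent, $E(t_i^a)<\infty$ for all $0<a<1$, and, if $N\leq8$, also $E(t_i^{-2})<\infty$.
\end{enumerate}
The positive moments in (b) are finite whenever the $\ep_i$ have bounded densities. The second class needs no mixture representation and no variance:
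\begin{equation}\label{iid}
\begin{array}{c}
\ep_1,\dots,\ep_N\ \mbox{are independent with density}\ f(x)=\exp\{-\rho(\|x\|^2)\}>0,\\[2pt]
f\in C^2(\R^p),\qquad f(x)\leq C(1+\|x\|)^{-p-\eta}\ \mbox{for some}\ \eta>0.
\end{array}
\end{equation}

In place of Jeffreys' prior we use the right Haar prior of the triangular affine group,
\begin{equation}\label{prior}
\pi(d\theta,d\Sigma)=\prod_{j=1}^p|\Sigma_{[j]}|^{-1}\,d\theta\,d\Sigma .
\end{equation}
Its generalized Bayes estimator, the rotated versions of that estimator, and their average are
\begin{equation}\label{est}
\begin{array}{c}
\delta_0(y)=\{E_\pi(\Sigma^{-1}|y)\}^{-1}E_\pi(\Sigma^{-1}\theta|y),\\[4pt]
\displaystyle \delta_\Gamma(y)=\Gamma'\delta_0(\Gamma y),\qquad \bar\delta(y)=\int_{O(p)}\delta_\Gamma(y)\,d\Gamma,
\end{array}
\end{equation}
where $d\Gamma$ is the Haar probability measure.

Our objective is to decide when $R_A=R_*$. Under \eqref{mix} with (a) or (b), this happens exactly when the ratios $t_i/t_j$ are non-random (Theorem 3.1). For identically distributed errors of this kind, the jointly elliptical model is therefore the only one with an affine equivariant minimax estimator. Under \eqref{iid}, $R_A>R_*$ for all large $N$ unless $f$ is normal (Theorem 3.2). Whenever these theorems give $R_A>R_*$, the estimator $\bar\delta$ beats every affine equivariant estimator by a fixed margin (Corollary 3.1). The ratio $R_A/R_*$ can be arbitrarily large (Theorem 3.3).

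The question is suggested by Arashi (2012). He takes the minimaxity of the Jeffreys prior estimator as the benchmark for a class of Baranchik estimators, and computes risks by conditioning on one mixing variable shared by the whole sample. Our results show that the benchmark itself depends on that variable being shared.

The closest earlier result known to us is that of James and Stein (1961). They used the triangular group to show that the best fully equivariant estimator of a normal \emph{covariance matrix} is not minimax. Kubokawa and Srivastava (1999) treat that problem for jointly elliptical errors. We borrow the use of the triangular group, and also the device of averaging over rotations (see Takemura, 1984). For a normal \emph{mean} this construction gains nothing, since it returns the sample mean. The work here lies in proving that it does gain in the non-normal models above. Kagan et al.\ (1965) characterized the normal law by the optimality of the sample mean among translation equivariant estimators. Our characterization concerns all affine equivariant estimators, including the best one for the given law. It has no counterpart for $p=1$ or $\Sigma=\sigma^2I$, where the location-scale group is solvable and the best equivariant estimator is minimax.

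\section{Risk Derivations}

Write $\Sigma^{-1}=K'K$, with $K$ lower triangular with positive diagonal, and put $w=-K\theta$. Up to a constant, the prior \eqref{prior} is
\begin{equation}\label{priorK}
\prod_jK_{jj}^{-j}\,d\theta\,dK=\prod_jK_{jj}^{-j-1}\,dw\,dK .
\end{equation}
We use the following finiteness condition.
\begin{enumerate}
\item[(F)] $R_A<\infty$, and $E_\pi(\|K\|^2+\|w\|^2\,|\,y)<\infty$ for almost all $y$.
\end{enumerate}

\begin{lem}
Condition (F) holds if the errors have finite variance. Under (F), $\delta_0$ has a finite constant risk $R_0$, and
\[
R_A\geq R_0+\Delta,\qquad\mbox{where}\quad \Delta=N\,E\int\|\delta_\Gamma(\ep)-\bar\delta(\ep)\|^2\,d\Gamma .
\]
If $\Delta>0$, the risk of $\bar\delta$ is less than $R_0$ at every $(\theta,\Sigma)$.
\end{lem}

\pf Let $G$ be the group of maps $x\mapsto Kx+w$. By rotation invariance we may replace $\Sigma^{1/2}$ in \eqref{model} by the Cholesky factor of $\Sigma$. A $G$-equivariant estimator $\delta$ therefore has constant risk $NE\|\delta(\ep)\|^2$. The estimator $\delta_0$ is $G$-equivariant, because the action of an element of $G$ multiplies the prior by a constant.

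Almost every $\ep$ can be written uniquely as $\ep_i=Ky_i+w$ with $\sum y_i=0$ and $\sum y_iy_i'=I$. In these coordinates Lebesgue measure is proportional to $\prod_jK_{jj}^{N-1-j}\,dw\,dK$ times the uniform measure in $y$ (Muirhead, 1982, Section 2.1). Comparison with \eqref{priorK} shows that the conditional law of $(K,w)$ given $y$ is the posterior at $y$. This is a case of a general fact about right Haar priors (Eaton, 1989). It shows that finite variance gives the second part of (F). The sample mean gives the first.

Since $\delta(\ep)=K\delta(y)+w$, the conditional risk of $\delta$ is a quadratic function of $\delta(y)$, minimized at $\delta_0(y)$. Hence
\[
R(\delta)=R_0+NE\|\delta(\ep)-\delta_0(\ep)\|^2 ,
\]
and $R_0\leq R_A<\infty$. If $\delta=\hth$ is affine equivariant, replacing $\ep$ by $\Gamma\ep$ turns the last term into $NE\|\hth(\ep)-\delta_\Gamma(\ep)\|^2$. The average of this over $\Gamma$ is at least $\Delta$.

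Finally, each $\delta_\Gamma$ has constant risk $R_0$. So the risk of $\bar\delta$ is
\[
R_0-N\,E_{\theta,\Sigma}\int(\delta_\Gamma-\bar\delta)'\Sigma^{-1}(\delta_\Gamma-\bar\delta)\,d\Gamma .
\]
The subtracted term is positive when $\Delta>0$, because all the densities are positive.\epf

Clearly $R_*\leq R_0$, so $\Delta>0$ implies $R_A>R_*$. In fact $R_*=R_0$ by the Hunt--Stein theorem, which says that a best equivariant rule under a solvable group such as $G$ is minimax (Kiefer, 1957; Bondar and Milnes, 1981). We use that theorem only to call $\bar\delta$ minimax.

The remaining lemmas draw consequences from $\Delta=0$, that is, from
\begin{equation}\label{eq}
\delta_\Gamma(y)=\bar\delta(y)\qquad\mbox{for almost all }(\Gamma,y).
\end{equation}

We begin with the mixtures \eqref{mix}. Put $T_I=\sum_{i\in I}t_i$, $T=\sum_{i=1}^Nt_i$, and
\[
\bar y_t=T^{-1}\sum_it_iy_i,\qquad S_t=\sum_it_i(y_i-\bar y_t)(y_i-\bar y_t)',
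\]
\[
H(y,t)=T^{-p/2}\,|S_t|^{-(N-1)/2}\prod_it_i^{p/2}.
\]
Expectations involving $H$ are taken over $t$, with $y$ fixed. A sample is in \emph{general position} if any $p+1$ of its points are affinely independent.

Let $n=\lfloor N/3\rfloor$. A partition $I_1,I_2,I_3$ of $\{1,\dots,N\}$ is \emph{balanced} if each part has size $n_j\in\{n,n+1\}$. Let $\mathcal J$ be the family of sets of $p+1$ indices that meet all three parts. For any set $J$ of $p+1$ indices, let $D_J(y)$ be the determinant with rows $(1,y_i')$, $i\in J$.

Given a balanced partition, fix a sample $y^0$ whose first two coordinates are the indicators of $I_1$ and $I_2$, and which satisfies $D_J(y^0)\neq0$ for all $J\in\mathcal J$. Almost any choice of the other $p-2$ coordinates will do, because the first three columns of each such determinant are linearly independent.

\begin{lem}
(i) If $y$ is in general position, then $H(y,t)$ is bounded in $t$.

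(ii) Under \eqref{mix} with (a) or (b), there is a neighbourhood $U$ of $y^0$ such that
\[
E\Big[\sup_{y\in U}H(y,t)\sum_{j=1}^3T_{I_j}^{-1}\Big]<\infty .
\]
\end{lem}

\pf By the Cauchy--Binet formula, $T|S_t|=\sum_JD_J(y)^2\prod_{i\in J}t_i$. So on a neighbourhood $U$ of $y^0$,
\[
T|S_t|\geq c\max_{J\in\mathcal J}\prod_{i\in J}t_i,\qquad c>0.
\]
Let $i^*$ be an index of a largest $t_i$. Take numbers $\alpha_i\in[0,1]$, $i\neq i^*$, with sum $p$, whose sum over each part not containing $i^*$ is at least 1.

We use systematic sampling (Madow, 1949). Lay intervals of lengths $\alpha_i$ along $[0,p)$, one part after another. Select the indices whose intervals contain one of $\zeta,\zeta+1,\dots,\zeta+p-1$, where $\zeta$ is uniform on $[0,1)$. Index $i$ is selected with probability $\alpha_i$, and the selected indices together with $i^*$ form a member of $\mathcal J$. A maximum is at least a geometric mean, so $T|S_t|\geq c\,t_{i^*}\prod_{i\neq i^*}t_i^{\alpha_i}$. Since $t_{i^*}\leq T\leq Nt_{i^*}$, we obtain
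\begin{equation}\label{H}
H(y,t)\leq C\prod_{i\neq i^*}t_i^{\{p-(N-1)\alpha_i\}/2},\qquad y\in U.
\end{equation}

For a fixed $y$ in general position every $J$ may be used, so there is no constraint on the parts. The choice $\alpha_i=p/(N-1)$ then proves (i). Under (a) the same choice meets the constraint. Then $H$ is bounded uniformly on $U$, and (ii) follows from $E(t_i^{-1})<\infty$.

If (a) fails, then either $p=2$, or $p=3$ and $N=3n+2$. In both cases we multiply \eqref{H} by the bound $T_{I_j}^{-1}\leq\prod_{i\in I_j}t_i^{-1/n_j}$.

For $p=2$, take $\alpha_i=1/n_k$ on each part $I_k$ not containing $i^*$, and $\alpha_i=0$ on the part $I_l$ containing it. Note that $\prod_{i\in I_l,\,i\neq i^*}t_i\leq\prod_{i\in I_l}t_i^{1-1/n_l}$. All the resulting exponents are less than 1 and at least $\min\{-1,\,1-(N+1)/(2n)\}$.

For $p=3$, equal $\alpha_i$ are allowed if $i^*$ is in the part of size $n$. Otherwise take $\alpha_i=1/n$ on that part and $\alpha_i=2/(2n+1)$ elsewhere. The resulting exponents lie in $[-3/(2n),1/6]$.

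Thus the variable in (ii) is bounded by a constant times a finite sum of monomials $\prod_it_i^{a_i}$. All exponents lie in $[-2,1)$, and they lie in $[-1,1)$ if $N\geq9$. Under (b) these monomials are integrable.\epf

The next lemma turns \eqref{eq} into a statement about one-dimensional projections of the sample.

\begin{lem}
Assume \eqref{mix} and $\Delta=0$. Then for almost all $y$ and all $v\neq0$,
\begin{equation}\label{tau}
v'\bar\delta(y)=\tau(y,v),\qquad\mbox{where}\quad
\tau(y,v)=\frac{E[H(y,t)\,v'\bar y_t/(v'S_tv)]}{E[H(y,t)/(v'S_tv)]}.
\end{equation}
\end{lem}

\pf We first compute $\delta_0$. Given $t$, the integral over $\theta$ is Gaussian with mean $\bar y_t$. For the integral over $K$, let $S_t=CC'$ be the Cholesky decomposition and substitute $B=KC$. The new variable has density proportional to $\prod_jB_{jj}^{N-1-j}\exp(-\|B\|^2/2)$, so $E(B'B)=\mathrm{diag}(N+p-2j)$. The substitution also produces the factor
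\[
\prod_jC_{jj}^{-(N+p-2j)}=|S_t|^{-(N-1)/2}P_p(S_t),\qquad
P_p(S)=|S|^{(p-1)/2}\prod_{j<p}|S_{[j]}|^{-1}.
\]
Therefore $\delta_0(y)$ is the solution of the linear equation
\begin{equation}\label{explicit}
E\big[H(y,t)P_p(S_t)\,(C')^{-1}\mathrm{diag}(N+p-2j)\,C^{-1}\{\bar y_t-\delta_0(y)\}\big]=0 .
\end{equation}
Since $C$ is triangular, the last row of $(C')^{-1}\mathrm{diag}(N+p-2j)C^{-1}$ is $N-p$ times the last row of $S_t^{-1}$.

Fix $y$ in general position such that \eqref{eq} holds for almost all $\Gamma$. Put $u_t=\bar y_t-\bar\delta(y)$, which is bounded in $t$. The matrix $S_t$ is at least $\min_it_i$ times the unweighted scatter matrix of $y$. So Lemma 2.2(i) gives
\begin{equation}\label{dom}
E\big[H(y,t)\|S_t^{-1}\|\big]<\infty .
\end{equation}
The last row of \eqref{explicit} for the sample $\Gamma y$ reads
\begin{equation}\label{last}
E\big[H(y,t)P_p(\Gamma S_t\Gamma')\,x'S_t^{-1}u_t\big]=0,
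\end{equation}
where $x'$ is the last row of $\Gamma$.

From $|S_{[p-1]}|=|S|(S^{-1})_{pp}$ we get
\[
P_p(\Gamma S\Gamma')=P_{p-1}\big((\Gamma S\Gamma')_{[p-1]}\big)\;|S|^{-1/2}(x'S^{-1}x)^{-p/2}.
\]
The function $|S|^{-1/2}(x'S^{-1}x)^{-p/2}$ is the angular Gaussian density, and has mean 1 on the unit sphere (Tyler, 1987). By induction, $\int P_p(\Gamma S\Gamma')\,d\Gamma=1$ in every dimension. Now average \eqref{last} over $\Gamma$ with its last row fixed, which \eqref{dom} permits for almost every value of that row. By homogeneity we obtain $E[H(y,t)k_t(x)]=0$ for almost all $x\in\R^p$, where
\[
k_t(x)=\frac{x'S_t^{-1}u_t}{|S_t|^{1/2}(x'S_t^{-1}x)^{p/2}} .
\]

We next take Fourier transforms in $x$. The function $x/\|x\|^p$ is a multiple of the gradient of the fundamental solution of the Laplacian. Its Fourier transform is $c_pv/\|v\|^2$ with $c_p\neq0$, and both functions are locally integrable because $p\geq2$. A linear change of variable gives
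\[
\hat k_t(v)=c_p\,\frac{v'u_t}{v'S_tv}.
\]
For each Schwartz function $\phi$, polar coordinates show that $\int|k_t\hat\phi|$ and $\int|\hat k_t\phi|$ are at most $C_\phi\|u_t\|\,\|S_t^{-1}\|$. By \eqref{dom} and Fubini's theorem,
\[
E\big[H(y,t)\,v'u_t/(v'S_tv)\big]=0
\]
for almost all $v$. By \eqref{dom} again, the left side is continuous in $v\neq0$. This proves \eqref{tau}.\epf

We turn to the class \eqref{iid}. Regard $G$ as an open subset of a Euclidean space, with points $g=(K,w)$ and identity $\iota=(I,0)$. For $z\in\R^p$ and a finitely supported measure $Q$, put
\[
\ell_z(g)=\log|K|+\log f(Kz+w),\qquad \ell_Q=\int\ell_z\,Q(dz).
\]
If $gz=Kz+w$ denotes the action, then
\begin{equation}\label{coc}
\ell_z(hg)=\ell_{gz}(h)+\log|K|,\qquad g,h\in G .
\end{equation}
Let $\kappa=(p+\eta/2)/(p+\eta)$. Call a finitely supported probability measure $Q$ \emph{spread} if every hyperplane has mass less than $1-\kappa$. Conditions of this kind are familiar from Kent and Tyler (1991). Call $Q$ \emph{regular} if it is spread, $\iota$ is the unique maximizer of $\ell_Q$, and $\nabla^2\ell_Q(\iota)$ is negative definite.

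Finally, let $\Phi(g)=|K|(1+\|g\|)^{-p-\eta/2}$. Then $\Phi\leq K_{jj}$ for each $j$, and $\Phi\leq(1+\|g\|)^{-\eta/2}$. So $\Phi\to0$ as $g$ leaves the compact subsets of $G$, and high powers of $\Phi$ are integrable. Also, any polynomial in $\|g\|$ and the $K_{jj}^{-1}$ is $O(\Phi^{-m})$ for some $m$.

\begin{lem}
Assume \eqref{iid}.

(i) If $Q$ is spread, there is $C$ such that $\exp(\ell_{Q'})\leq C\Phi$ for all $Q'$ near $Q$. Here ``near'' means that a sufficiently small amount of mass is moved arbitrarily, and the rest is moved a sufficiently small distance.

(ii) Condition (F) holds for all large $N$.

(iii) There is a regular $Q$ such that the gradients $\nabla\ell_z(\iota)$, for $z$ in its support, span the whole space.
\end{lem}

\pf (i) If $(K,w)\neq0$, the set $\{z:Kz+w=0\}$ lies in a hyperplane. By compactness of the unit sphere there are $c>0$ and $\kappa'>\kappa$ with
\[
Q\{z:\|Kz+w\|\geq2c\|g\|\}\geq\kappa'\qquad\mbox{for all }g.
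\]
For $Q'$ near $Q$, it follows that $Q'\{z:\|Kz+w\|\geq c\|g\|\}\geq\kappa$. The bound on $f$ in \eqref{iid} now gives (i).

(ii) For large $N$, the empirical measure of every sample in general position is spread. Its likelihood is then at most $(C\Phi)^N$, with $C$ depending on the sample. This gives the second part of (F) for large $N$.

For the first part, consider the points $x$ such that every closed half-space containing $x$ contains at least $N/(p+1)$ observations. They form a compact convex set, which is non-empty by the centrepoint theorem (Rado, 1946). Its centroid $\hth$ is affine equivariant. At least $N/(p+1)$ of the $\ep_i$ satisfy $\|\ep_i\|\geq\|\hth(\ep)\|$. Hence $\Pr(\|\hth(\ep)\|>s)=O(s^{-\eta N/(p+1)})$, and $R(\hth)<\infty$ for large $N$.

(iii) Different $g$ give different densities $z\mapsto\exp\ell_z(g)$. Indeed, $\theta$ is the unique centre of symmetry, and $(v'\Sigma v)^{1/2}$ is the scale of $v'(Y_1-\theta)$.

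Moreover, at each $g$ the gradients $\nabla\ell_z(g)$, $z\in\R^p$, span the space. By \eqref{coc} it suffices to check this at $\iota$. If $\xi\neq0$ were orthogonal to all of them, \eqref{coc} would make every $\ell_z$ constant along the one-parameter subgroup generated by $\xi$. This contradicts the previous paragraph.

Take any spread $Q_0$ and put $\lambda=\ell_{Q_0}(\iota)$. By (i) there is a compact $\mathcal C\subset G$ outside which $\ell_{Q'}\leq\lambda-2$ for all $Q'$ near $Q_0$. Choose a finite set $\mathcal Z$, containing the support of $Q_0$, such that $\Lambda=(\ell_z)_{z\in\mathcal Z}$ is injective on $\mathcal C$ and has injective derivative there. This is possible by compactness. Finitely many $z$ make the derivative injective, and hence separate all sufficiently close pairs. Finitely many more separate the remaining pairs.

Let $q^0$ be a strictly positive probability vector on $\mathcal Z$, so close to $Q_0$ that it is spread and $\ell_{q^0}(\iota)>\lambda-1$. For $M>0$, let $g_M$ maximize $\|\Lambda(g)+Mq^0\|$ on $\mathcal C$, and put $q=q^0+\Lambda(g_M)/M$. Expanding the square gives
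\[
\ell_q(g)-\ell_q(g_M)\leq-\frac{\|\Lambda(g)-\Lambda(g_M)\|^2}{2M},\qquad g\in\mathcal C .
\]
For large $M$, the normalized $q$ is positive, spread and near $Q_0$, and its $\ell$-value at $\iota$ exceeds $\lambda-1$. So $g_M$ is an interior point of $\mathcal C$ and is the unique global maximizer. The last display shows that the Hessian there is negative definite. By \eqref{coc}, the image of the normalized $q$ under $z\mapsto g_Mz$ has the required properties.\epf

Let $\chi(g)=\Sigma_{11}/\Sigma_{22}$. Then $\chi(\iota)=1$, and the derivative of $\chi$ at $\iota$ in the direction $\xi=(\xi_K,\xi_w)$ is $2\{(\xi_K)_{22}-(\xi_K)_{11}\}$.

\begin{lem}
Assume \eqref{iid}, and suppose $\Delta=0$ for infinitely many $N$. If $Q$ is regular and $V=\{-\nabla^2\ell_Q(\iota)\}^{-1}$, then the $w$-component of $V\nabla\chi(\iota)$ is zero.
\end{lem}

\pf Let $N\to\infty$ through values with $\Delta=0$. Let $y^N$ be a sample containing each atom $z$ of $Q$ exactly $n_z=NQ\{z\}+O(1)$ times.

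The rule $\delta_\Gamma$ is generalized Bayes for the prior \eqref{prior} multiplied by $\prod_j|\Sigma_{[j]}|/|(\Gamma\Sigma\Gamma')_{[j]}|$. This factor is continuous, and is $O(\Phi^{-m})$ for some $m$, uniformly in $\Gamma$. By Lemma 2.4(i) and dominated convergence, $\delta_\Gamma(y)$ is jointly continuous in $\Gamma$ and in $y$ near $y^N$, once $N$ is large. So \eqref{eq} implies that $\delta_\Gamma(y^N)$ has one value, say $d_N$, for all $\Gamma$.

When $\Gamma$ exchanges the first two coordinates, the factor equals $\chi$. Writing $E_N$ for posterior expectation at $y^N$ under \eqref{prior}, we therefore have
\begin{equation}\label{two}
E_N[K'(Kd_N+w)]=0,\qquad E_N[K'(Kd_N+w)(\chi-1)]=0 .
\end{equation}

The log-likelihood is $N\ell_Q+r_N$, where $r_N=\sum_z(n_z-NQ\{z\})\ell_z$ is bounded and Lipschitz on compact sets, uniformly in $N$. Choose a compact set outside which $C\Phi\leq\exp\{\ell_Q(\iota)-1\}$. By Lemma 2.4(i), its complement contributes an exponentially small amount to $E_N(\Phi^{-m})$, for each fixed $m$. On the compact set, $\ell_Q(g)\leq\ell_Q(\iota)-c\|g-\iota\|^2$ for some $c>0$. Substitute $\xi=\sqrt N(g-\iota)$ and apply dominated convergence. The posterior law of $\xi$ converges to $\mathcal N(0,V)$, together with all its moments.

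The first equation in \eqref{two} now gives $\sqrt Nd_N\to0$. Multiplying the second by $N$ and passing to the limit gives $E[\xi_w\,\xi'\nabla\chi(\iota)]=0$ for $\xi\sim\mathcal N(0,V)$. This is the assertion.\epf

\section{Main Results}

We first treat normal scale mixtures, at every sample size.

\begin{thm}
Let $N>p\geq2$, and assume \eqref{mix} with (a) or (b). In particular, no further assumption is needed when $p\geq4$. Then an affine equivariant minimax estimator exists if and only if the ratios $t_i/t_j$ are almost surely constant. If they are not all constant, then $\Delta>0$ and $R_A\geq R_*+\Delta$.
\end{thm}

\pf Suppose $t$ is revealed, $\Sigma=I$, and $\theta$ has the prior $\mathcal N_p(0,sI)$. The Bayes risk is $NpE(T+s^{-1})^{-1}$. Letting $s\to\infty$ gives
\begin{equation}\label{lower}
R_*\geq Np\,E(T^{-1}).
\end{equation}
If the ratios are constant, then $\sum_i(t_i/T)Y_i$ is an affine equivariant estimator, and its risk equals this bound.

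By Lemma 2.1, it remains to show that $\Delta=0$ forces constant ratios. Fix a balanced partition and its sample $y^0$. Let $e_1,e_2$ be the first two unit vectors. The left side of \eqref{tau} is linear in $v$, so
\begin{equation}\label{add}
\tau(y,e_1)+\tau(y,e_2)=\tau(y,e_1+e_2)
\end{equation}
for almost all $y$.

For $v=e_1$, $e_2$ and $e_1+e_2$, the numbers $v'y_i^0$ form the indicator of $I=I_1$, $I_2$ and $I_1\cup I_2$, respectively. For $y$ near $y^0$ we therefore have
\[
v'S_tv=T^{-1}\sum_{i<k}t_it_k(v'y_i-v'y_k)^2\geq\frac{T_IT_{I^c}}{4T}.
\]
Hence $1/(v'S_tv)\leq4\sum_jT_{I_j}^{-1}$, while $v'\bar y_t$ is bounded. By Lemma 2.2(ii) and dominated convergence, \eqref{add} also holds at $y^0$. At that sample,
\[
\frac{v'\bar y_t}{v'S_tv}=\frac1{T_{I^c}},\qquad \frac1{v'S_tv}=\frac1{T_I}+\frac1{T_{I^c}} .
\]
For a non-empty union $I$ of parts, define the weighted harmonic mean
\[
h(I)=\big\{E[H(y^0,t)/T_I]\big\}^{-1}\in(0,\infty).
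\]
Then $\tau(y^0,v)=h(I)/\{h(I)+h(I^c)\}$, and \eqref{add} becomes
\begin{equation}\label{sum}
\sum_{j=1}^3\frac{h(I_j)}{h(I_j)+h(I_j^c)}=1 .
\end{equation}

Harmonic means are superadditive; this is Minkowski's inequality with exponent $-1$. (Kagan et al., 2013, give a similar superadditivity for reciprocal variances of Pitman estimators.) Indeed, for distinct parts $I$ and $J$, the Cauchy--Schwarz inequality gives
\[
\frac{\{h(I)+h(J)\}^2}{T_I+T_J}\leq\frac{h(I)^2}{T_I}+\frac{h(J)^2}{T_J}.
\]
Multiply by $H(y^0,t)>0$ and take expectations. We get $h(I\cup J)\geq h(I)+h(J)$, with equality only if $T_I/h(I)=T_J/h(J)$ almost surely.

The $j$th term of \eqref{sum} is therefore at most $h(I_j)/\{h(I_1)+h(I_2)+h(I_3)\}$. These bounds sum to 1, so all three are equalities. Hence each $T_{I_j}/T$ is almost surely constant.

Every set $I$ of size $n$ is a part of some balanced partition, so $T_I/T$ is constant for all such $I$. Comparing two such sets that differ in one index shows that every $(t_i-t_k)/T$ is constant. Summing over $k$ shows that $t_i/T$ is constant.\epf

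If the $t_i$ are identically distributed, constant ratios mean $t_1=\dots=t_N$. If the $t_i$ are independent, constant ratios mean that the errors are normal. The next theorem gives the latter characterization without a mixture representation.

\begin{thm}
Let $p\geq2$, and assume \eqref{iid} with $f$ not normal. Then there is $N_0$, depending on $f$, such that (F) holds and $\Delta>0$ for every $N\geq N_0$. For these $N$, no affine equivariant estimator is minimax.
\end{thm}

\pf By Lemmas 2.1 and 2.4(ii), it suffices to show that $f$ is normal if $\Delta=0$ for infinitely many $N$. Take $Q$ from Lemma 2.4(iii), and let $V$ be as in Lemma 2.5. Let $\omega$ be the gradient of the coordinate function $g\mapsto w_1$. Put
\[
a=V\omega=(a_K,a_w),\qquad b=V\nabla\chi(\iota)=(b_K,b_w).
\]
Lemma 2.5 gives $b_w=0$. Since $V$ is positive definite, $\omega'a>0$ and $\nabla\chi(\iota)'b>0$. Thus
\begin{equation}\label{ab}
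a_w\neq0,\qquad (b_K)_{11}\neq(b_K)_{22}.
\end{equation}

All derivatives below are taken at $\iota$. For $x\in\R^p$ write $\nabla\ell_x=\sum_zc_z(x)\nabla\ell_z$, summing over the support of $Q$. We choose the coefficients $c_z(x)$ to be fixed linear functions of $\nabla\ell_x$. For $s\geq0$, let $Q_s$ be obtained from $Q$ by adding mass $s$ at $x$ and subtracting mass $sc_z(x)$ at each $z$.

Then $\nabla\ell_{Q_s}=0$, and $\ell_{Q_s}\to\ell_Q$ in $C^2$ on compact sets as $s\to0$. Together with Lemma 2.4(i), this shows that the normalized $Q_s$ is regular for small $s$. Normalization only rescales the Hessian, so Lemma 2.5 gives
\[
\omega'(-\nabla^2\ell_{Q_s})^{-1}\nabla\chi=0\qquad\mbox{for all small }s\geq0 .
\]
Taking the right derivative at $s=0$, we find
\begin{equation}\label{span}
a'(\nabla^2\ell_x)b=\sum_zc_z(x)\,a'(\nabla^2\ell_z)b\qquad\mbox{for all }x .
\end{equation}

Restrict $x$ to a sphere $\|x\|^2=u>0$. For any direction $\xi$, direct differentiation gives
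\begin{align*}
\xi'\nabla\ell_x={}&\mathrm{tr}\,\xi_K-2\rho'(u)\,x'(\xi_Kx+\xi_w),\\
a'(\nabla^2\ell_x)b={}&-\mathrm{tr}(a_Kb_K)-2\rho'(u)(a_Kx+a_w)'b_Kx\\
&-4\rho''(u)(x'a_Kx+x'a_w)(x'b_Kx).
\end{align*}
The odd part of $\nabla\ell_x$ is linear in $x$ on the sphere. Taking odd parts in \eqref{span} therefore shows that $\rho''(u)(a_w'x)(x'b_Kx)$ is linear in $x$ on the sphere.

Suppose $\rho''(u)\neq0$. By homogeneity there is a vector $c$ with
\[
(a_w'x)(x'b_Kx)=(c'x)\|x\|^2\qquad\mbox{for all }x\in\R^p .
\]
Then $c'x=0$ whenever $a_w'x=0$, so $c=\gamma a_w$ for some $\gamma$. It follows that $x'b_Kx=\gamma\|x\|^2$, which contradicts \eqref{ab}. Hence $\rho''=0$ on $(0,\infty)$, and $f$ is normal.\epf

Shrinkage does not repair the defect. Let $S=\sum_i(Y_i-\bar Y)(Y_i-\bar Y)'$, and consider the Baranchik type estimators
\[
\delta_r(\hth)=\left[1-\frac{r(\hth'S^{-1}\hth)}{\hth'S^{-1}\hth}\right]\hth .
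\]
The case $\hth=\bar Y$ is the class studied by Arashi (2012).

\begin{cor}
Suppose that (F) holds and $\Delta>0$, as in Theorems 3.1 and 3.2.

(i) The estimator $\bar\delta$ is minimax, and is equivariant under translations, orthogonal maps and changes of overall scale. For every affine equivariant $\hth$, its risk is less than $R(\hth)-\Delta$ at all $(\theta,\Sigma)$.

(ii) For every affine equivariant $\hth$ and every bounded $r$, the maximum risk of $\delta_r(\hth)$ is at least $R_*+\Delta$.
\end{cor}

\pf Part (i) follows from \eqref{est}, Lemma 2.1 and $R_0=R_*$. For (ii), take $\Sigma=I$ and let $\|\theta\|\to\infty$ with $\ep$ fixed. Then
\[
\|\delta_r(\hth)-\hth\|\leq\sup|r|\;\|S\|/\|\hth\|\to0 .
\]
By Fatou's lemma, the maximum risk is at least $R(\hth)\geq R_*+\Delta$.\epf

We finally show that the cost of affine equivariance can be of the same order as the risk itself.

\begin{thm}
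Assume \eqref{mix}, where the $t_i$ are independent with a common law that does not depend on $p$, and $E(t_1)<\infty$. If $N=p+1$, then
\[
R_A=p\,E(t_1^{-1}),\qquad \lim_{p\to\infty}\frac{R_*}{p}=\frac1{E(t_1)} .
\]
In particular, $R_A/R_*\to E(t_1)E(t_1^{-1})$.
\end{thm}

\pf Put $\mu=E(t_1^{-1})$. The affinely independent samples of size $p+1$ form a single orbit of the affine group. An affine equivariant estimator is therefore $\sum_ic_iY_i$, with constant weights summing to 1 (compare Tyler, 2010). Its risk is $Np\mu\sum_ic_i^2$, so $R_A=p\mu$. Also $R_*\geq p/E(t_1)$, by \eqref{lower} and Jensen's inequality.

For the upper bound fix an integer $k$ and $M>1$. Let $[s]_M$ denote $s$ truncated to the interval $[1/M,M]$. Let $X_i$ consist of the first $k$ coordinates of $Y_i$. Let $D_i$ be the squared Mahalanobis distance of $X_i$, computed from the sample mean and sample covariance matrix of $X_1,\dots,X_N$. Put
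\[
\psi_i=[k/(\mu D_i)]_M,\qquad c_i=\psi_i\Big/\sum_j\psi_j,\qquad \delta=\sum_ic_iY_i .
\]
The weights are $G$-invariant, so $\delta$ has constant risk. Take $\theta=0$ and $\Sigma=I$. Given $t$, the last $p-k$ coordinates are independent of the weights. Hence
\[
\frac{R(\delta)}p=\frac Np\,E\Big\|\sum_ic_iX_i\Big\|^2+\frac{p-k}p\,E\Big(N\sum_i\frac{c_i^2}{t_i}\Big).
\]

As $N\to\infty$, the sample mean and covariance matrix of the $X_i$ tend to $0$ and $\mu I$. Put $\psi=[k/\|X_1\|^2]_M$. The uniform law of large numbers and the symmetry of $X_1$ give, almost surely,
\[
\sum_ic_iX_i\to0,\qquad N\sum_i\frac{c_i^2}{t_i}\to\frac{E(\psi^2/t_1)}{(E\psi)^2}.
\]
Since $c_i\leq M^2/N$, the two variables in the risk formula are bounded by $M^2N^{-1}\sum_i\|X_i\|^2$ and $M^4N^{-1}\sum_it_i^{-1}$. They are thus uniformly integrable, and
\[
\limsup_{p\to\infty}\frac{R_*}p\leq\frac{E(\psi^2/t_1)}{(E\psi)^2}.
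\]
As $k\to\infty$, $\psi\to[t_1]_M$. Then let $M\to\infty$, using $[t_1]_M\leq\max(1,t_1)$ for dominated convergence. The bound tends to $1/E(t_1)$.\epf

We close with some examples of independent samples.
\begin{enumerate}
\item[(i)] For contaminated normal errors ($t_i$ takes two values) and Laplace errors ($1/t_i$ is exponential), condition (b) holds. No affine equivariant estimator is minimax, for any $N>p\geq2$.
\item[(ii)] For Student errors, $t_i\sim\chi^2_\nu/\nu$. Theorem 3.1 applies for all $N>p\geq2$ if $\nu>4$. It applies for all $\nu>2$ if $p\geq4$ or $N\geq9$. Theorem 3.2 covers every $\nu>0$, including the Cauchy law, for large $N$. For $\nu>2$ the limiting ratio in Theorem 3.3 is $\nu/(\nu-2)$, which equals 3 at $\nu=3$.
\item[(iii)] The light-tailed densities proportional to $\exp(-\|x\|^{2\beta})$, $\beta>1$, are not normal scale mixtures. They are covered by Theorem 3.2.
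\end{enumerate}

\section{Conclusions}

With a completely unknown scatter matrix in dimension two or more, the existence of an affine equivariant minimax estimator of the mean is not robust to departures from normality. Among the normal scale mixtures of Theorem 3.1, it holds only when the mixing variables are fixed multiples of one variable. Among the smooth populations of Theorem 3.2, it holds for infinitely many sample sizes only when the population is normal. Where these theorems show that it fails, $\bar\delta$ is a minimax replacement that does not depend on the choice of orthonormal coordinates. For mixtures it is given by \eqref{est} and \eqref{explicit}.

Several questions are left open. We do not know whether (b) can be dropped for $p=2,3$, or whether Theorem 3.2 holds for every $N>p$; our proof gives no explicit $N_0$. We have evaluated the size of the gap only in the regime of Theorem 3.3. Finally, $\bar\delta$ uses the error law, and we make no claim about its admissibility.

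\section*{References}
\def\rf{\par\noindent\hangindent 25pt}

\rf Arashi, M. (2012). Estimation of mean vector in elliptical models, arXiv:1203.1125.

\rf Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt--Stein and related conditions on groups, {\em Z. Wahrsch. Verw. Gebiete}, {\bf57}, 103--128.

\rf Breusch, T. S., Robertson, J. C. and Welsh, A. H. (1997). The emperor's new clothes: a critique of the multivariate $t$ regression model, {\em Statist. Neerlandica}, {\bf51}, 269--286.

\rf Davies, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices, {\em Ann. Statist.}, {\bf15}, 1269--1292.

\rf Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness, {\em Ann. Statist.}, {\bf20}, 1803--1827.

\rf Eaton, M. L. (1989). {\em Group Invariance Applications in Statistics}, Institute of Mathematical Statistics, Hayward.

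\rf Fourdrinier, D., Strawderman, W. E. and Wells, M. T. (2003). Robust shrinkage estimation for elliptically symmetric distributions with unknown covariance matrix, {\em J. Mult. Anal.}, {\bf85}, 24--39.

\rf James, W. and Stein, C. (1961). Estimation with quadratic loss, {\em Proc. Fourth Berkeley Symp. Math. Statist. Prob.}, {\bf1}, 361--379.

\rf Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1965). On a characterization of the normal law based on a property of the sample average, {\em Sankhy\=a A}, {\bf27}, 405--406.

\rf Kagan, A. M., Yu, T., Barron, A. and Madiman, M. (2013). Contribution to the theory of Pitman estimators, arXiv:1302.3238.

\rf Kent, J. T. and Tyler, D. E. (1991). Redescending M-estimates of multivariate location and scatter, {\em Ann. Statist.}, {\bf19}, 2102--2119.

\rf Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes, {\em Ann. Math. Statist.}, {\bf28}, 573--601.

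\rf Kubokawa, T. and Srivastava, M. S. (1999). Robust improvement in estimation of a covariance matrix in an elliptically contoured distribution, {\em Ann. Statist.}, {\bf27}, 600--609.

\rf Madow, W. G. (1949). On the theory of systematic sampling, II, {\em Ann. Math. Statist.}, {\bf20}, 333--354.

\rf Maronna, R. A. (1976). Robust M-estimators of multivariate location and scatter, {\em Ann. Statist.}, {\bf4}, 51--67.

\rf Maruyama, Y. and Strawderman, W. E. (2020). Admissible Bayes equivariant estimation of location vectors for spherically symmetric distributions with unknown scale, {\em Ann. Statist.}, {\bf48}, 1052--1071.

\rf Muirhead, R. J. (1982). {\em Aspects of Multivariate Statistical Theory}, John Wiley, New York.

\rf Rado, R. (1946). A theorem on general measure, {\em J. London Math. Soc.}, {\bf21}, 291--300.

\rf Srivastava, M. S. and Bilodeau, M. (1989). Stein estimation under elliptical distributions, {\em J. Mult. Anal.}, {\bf28}, 247--259.

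\rf Takemura, A. (1984). An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population, {\em Tsukuba J. Math.}, {\bf8}, 367--376.

\rf Tyler, D. E. (1987). Statistical analysis for the angular central Gaussian distribution on the sphere, {\em Biometrika}, {\bf74}, 579--589.

\rf Tyler, D. E. (2010). A note on multivariate location and scatter statistics for sparse data sets, {\em Statist. Probab. Lett.}, {\bf80}, 1409--1413.

\end{document}
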